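# Optimal vaccinations: Sharp bounds for optimal rays without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of a perfect vaccine in a possibly infinite-dimensional metapopulation, with an affine cost and with the effective reproduction number $R_e$ as the loss. When $R_e$ is convex, it is known that the multiples of a Pareto optimal strategy which reaches every subpopulation are again Pareto optimal. We determine how much of this survives without convexity, for an irreducible population and an optimal strategy which is *interior*, that is, which vaccinates every subpopulation in part and none in full.

If, under this strategy, opposite flows of infection agree within a factor $\kappa$, then its multiples achieve the best $R_e$ for their cost up to the factor $\frac{(\kappa+1)\log\kappa}{2(\kappa-1)}$. For $N\ge2$ subpopulations and arbitrary flows, the factor is at most $N-1$. Both constants are best possible. For kernels which are symmetrizable up to a factor $\kappa$, we find the order of the worst factor; it is $1$ for symmetrizable kernels. Finally, given any coverages $0<c_0<c_1<1$, we construct a kernel for which uniform vaccination is optimal up to coverage $c_0$, while a *cordon sanitaire* with coverage $c_1$ achieves $R_e=0$.

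## 1. Introduction

### 1.1. Optimal rays in metapopulation models

Consider a population made of $N$ groups with relative sizes $\mu_1,\dots,\mu_N$, and an infection with an irreducible next-generation matrix $K$, as in Hill and Longini [9]. A vaccination strategy is a vector $\eta\in\Delta=[0,1]^N$ which lists the **proportion of non-vaccinated** individuals in each group. Its cost is $C(\eta)=\sum_i\mu_i(1-\eta_i)$, and its loss $R_e(\eta)$ is the spectral radius of $K\cdot\mathrm{Diag}(\eta)$. A strategy is Pareto optimal if neither quantity can be lowered without raising the other.

Poghotanyan, Feng, Glasser and Hill [10, Theorem 4.3] found a situation in which one optimal strategy solves the problem for all larger budgets. Delmas, Dronnier and Zitt [5, Proposition 4.1] gave the result its general form: if $R_e$ is convex and $\eta_\star<1$ is Pareto optimal, then so is every multiple $\lambda\eta_\star\in\Delta$. These multiples form an *optimal ray*.

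Convexity holds when $K^{-1}$ is an M-matrix [8], and when $K$ is diagonally symmetrizable with non-negative eigenvalues [6]. It fails in general, already for two groups. We ask what remains of the optimal ray without it. Let $R_{e\star}(c)$ be the least loss that can be reached at cost $c$. We measure the failure of the ray by its *defect*:
$$
\mathcal D(\eta_\star)=\sup_{\lambda>0,\ \lambda\eta_\star\in\Delta}\ \frac{R_e(\lambda\eta_\star)}{R_{e\star}(C(\lambda\eta_\star))}\in[1,+\infty].\tag{1}
$$
The ray is optimal exactly when $\mathcal D(\eta_\star)=1$.

In the rest of this introduction, $\eta_\star$ is Pareto optimal and *interior*, that is, $0<\eta_\star<1$. Positivity is needed: without it the defect can be infinite for two groups with symmetric contacts (Example 5.4). We use matrices here for readability. The later sections deal with kernels and general affine costs.

### 1.2. The exact price of non-convexity

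The relevant quantity is the *flow of infection* from group $j$ to group $i$ under $\eta_\star$:
$$
Q_{ij}=\frac{\partial\log R_e(\eta_\star)}{\partial\log K_{ij}}.
$$
In population biology these numbers are called elasticities [4]. We say that the flow is *$\kappa$-balanced* if $Q_{ij}\le\kappa\,Q_{ji}$ for all $i,j$. Theorem 4.1 states that in this case:
$$
\mathcal D(\eta_\star)\le\Phi(\kappa):=\frac{(\kappa+1)\log\kappa}{2(\kappa-1)},\qquad\text{with }\Phi(1)=1.
$$
The bound does not depend on the number of groups, and it grows slowly. If opposite flows differ by a factor of at most $2$, the ray is within $4\%$ of the optimum at every budget. For a factor of $10$, it is within $41\%$.

With no assumption on the flow, Theorem 4.4 gives $\mathcal D(\eta_\star)\le N-1$ for $N\ge2$.

Neither constant can be lowered (Proposition 5.1 and Corollary 5.2). This remains true for positive matrices for which uniform vaccination is optimal at every coverage up to, say, $99\%$.

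### 1.3. Nearly reciprocal contacts

The flow depends on $\eta_\star$, so it is useful to have a criterion which involves only $K$. We call $K$ *$\kappa$-reciprocal* if there are positive weights with $d_iK_{ij}\le\kappa\,d_jK_{ji}$ for all $i,j$. Theorem 4.5 gives, for such a matrix:
$$
\mathcal D(\eta_\star)\le\min\big(\exp(4\log^2\kappa),\ 40+20\log\kappa\big).
$$
Taking $\kappa=1$ shows that, for reciprocal contacts and interior strategies, the convexity assumption can be removed from the optimal ray theorem. Our examples show that the bound has the right order both as $\kappa\to1$ and as $\kappa\to\infty$. We do not determine the exact constant under this hypothesis.

### 1.4. A *cordon sanitaire* can be infinitely better than the ray

A further conclusion of [5, Proposition 4.1] is that $R_e=0$ can only be reached by vaccinating everybody. This remains true whenever the defect is finite. For general kernels it fails in a strong way. Given $0<c_0<c_1<1$, Proposition 5.3 provides a bounded irreducible kernel with $R_0=1$ such that:
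$$
R_{e\star}(c)=1-c\quad\text{for }c\le c_0,\qquad\text{and}\qquad R_{e\star}(c_1)=0.
$$
Thus the Pareto frontier may follow a ray up to any prescribed cost and then fall to zero within an arbitrarily short interval.

### 1.5. Related work and methods

To our knowledge, the earlier results on optimal rays [5, 10] all rely on convexity. The same holds for the criterion in [7] for optimality of uniform vaccination in constant degree models.

Our proofs replace convexity by the second-order optimality condition at the single point $\eta_\star$. This condition controls the symmetric part of an operator, so we need a lower bound on a Perron root in terms of that part. Levinger's inequality (see [2]) goes in the opposite direction. The classical comparison with the matrix $(\sqrt{K_{ij}K_{ji}})$, see [12], would lose the factor $(\kappa+1)/(2\sqrt\kappa)$ in place of $\Phi(\kappa)$.

We borrow two ideas. Lemma 3.3 is a kernel version of one half of a Rayleigh formula for the Perron root; see Altenberg [1]. Bounding an interaction from below by a positive definite function is the linear programming method of Delsarte and Yudin; see [3]. Lemma 4.2 provides a minorant for which this method is exact in our problem.

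### 1.6. Organization of the paper

Section 2 recalls the kernel model. Section 3 derives the optimality conditions at an interior strategy. The three upper bounds are proved in Section 4, and the examples are constructed in Section 5.

## 2. Setting, notations and previous results

### 2.1. Kernels and the effective reproduction number

We use the framework of [5]. Let $(\Omega,\mathscr F,\mu)$ be a non-zero $\sigma$-finite measure space. A *kernel* is a measurable function $\mathrm k:\Omega^2\to\mathbb R_+$ such that, for some conjugate exponents $p,q\in(1,\infty)$:
$$
\int\Big(\int \mathrm k(x,y)^q\,\mu(\mathrm dy)\Big)^{p/q}\mu(\mathrm dx)<\infty .
$$
The operator $T_{\mathrm k}g(x)=\int\mathrm k(x,y)g(y)\,\mu(\mathrm dy)$ is then compact on $L^p$. The matrix model corresponds to $\mathrm k(i,j)=K_{ij}/\mu_j$. Pointwise relations are understood almost everywhere.

Let $\Delta$ be the set of measurable functions from $\Omega$ to $[0,1]$. For bounded $\eta\ge0$, let $R_e(\eta)$ be the spectral radius of $g\mapsto T_{\mathrm k}(\eta g)$, and set $R_0=R_e(\mathbf 1)$. The function $R_e$ is non-decreasing, positively homogeneous, and weak-* continuous on $\Delta$ [5, Proposition 3.1].

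The kernel is *irreducible* if $\mathrm k=0$ on $A^c\times A$ implies that $A$ or $A^c$ is negligible. **Unless stated otherwise, kernels are irreducible and non-zero.** We use the Perron–Jentzsch theorem [11, Theorem V.6.6] in the following form. If $\eta$ is bounded and positive, then $R_e(\eta)>0$, and there are positive functions $v_\eta\in L^p$ and $w_\eta\in L^q$, unique up to scaling, such that:
$$
T_{\mathrm k}(\eta v_\eta)=R_e(\eta)\,v_\eta,\qquad T_{\mathrm k}^*(\eta w_\eta)=R_e(\eta)\,w_\eta.\tag{2}
$$
Pairing with $\eta w_\eta$ shows that every positive eigenfunction of $g\mapsto T_{\mathrm k}(\eta g)$ has eigenvalue $R_e(\eta)$.

### 2.2. Pareto optimal strategies and the defect

The cost is affine. For some positive $\beta\in L^1$:
$$
C(\eta)=c_{\max}-m(\eta),\qquad m(\eta)=\int\eta\beta\,\mathrm d\mu,\qquad c_{\max}=m(\mathbf 1).
$$
The cost is *uniform* if $\mu$ is a probability measure and $\beta=\mathbf 1$. We set $R_{e\star}(c)=\min\{R_e(\eta):\eta\in\Delta,\ C(\eta)\le c\}$, and denote by $c_\star$ the least cost of a strategy with zero loss.

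By [5, Section 3.4], a strategy $\eta_\star\in\Delta$ is Pareto optimal if and only if, for all $\eta\in\Delta$:
$$
R_e(\eta)\le R_e(\eta_\star)\ \Longrightarrow\ m(\eta)\le m(\eta_\star).\tag{3}
$$
In that case $R_e(\eta_\star)=R_{e\star}(C(\eta_\star))$.

Any non-zero strategy can be scaled down to have the cost of some $\lambda\eta_\star$ with $\lambda\in(0,1]$. By homogeneity, when $R_e(\eta_\star)>0$ the defect (1) is therefore equal to:
$$
\mathcal D(\eta_\star)=\sup_{\eta\in\Delta,\ \eta\ne0}\ \frac{m(\eta)\,R_e(\eta_\star)}{m(\eta_\star)\,R_e(\eta)}.\tag{4}
$$
It follows that $\mathcal D(\eta_\star)=1$ if and only if all the multiples of $\eta_\star$ in $\Delta$ are Pareto optimal. It also follows that $c_\star=c_{\max}$ whenever $\mathcal D(\eta_\star)<\infty$.

## 3. Interior optimal strategies

Throughout Sections 3 and 4, $\eta_\star$ is a Pareto optimal strategy with $0<\eta_\star<1$ a.e., and $\ell=R_e(\eta_\star)$. We do not require $\eta_\star$ to be bounded away from $0$ or $1$.

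### 3.1. The flow of infection

Let $v,w$ be the functions given by (2) for $\eta_\star$, scaled so that $\nu=\eta_\star vw\,\mu$ is a probability measure. The *flow of infection* is the probability measure:
$$
Q(\mathrm dx,\mathrm dy)=\ell^{-1}\,(\eta_\star w)(x)\,\mathrm k(x,y)\,(\eta_\star v)(y)\,\mu(\mathrm dx)\mu(\mathrm dy).
$$
Both of its marginals equal $\nu$. We also define the positive operator:
$$
Pg=\frac{T_{\mathrm k}(\eta_\star vg)}{\ell v}.
$$
It satisfies $P\mathbf 1=\mathbf 1$ and $\int f\,Pg\,\mathrm d\nu=\int f(x)g(y)\,\mathrm dQ$ for bounded $f,g$. In particular, $\nu(Pg)=\nu(g)$.

Let $Q^\top$ be the image of $Q$ under the exchange of $x$ and $y$, and let $S=(Q+Q^\top)/2$. For $\kappa\ge1$, the flow is *$\kappa$-balanced* if $Q\le\kappa Q^\top$. We always write:
$$
\kappa=e^{2\tau},\qquad\text{so that}\qquad\Phi(\kappa)=\frac{\tau}{\tanh\tau}.
$$

Suppose that $Q$ and $Q^\top$ are equivalent. Then $Q=(1+\tanh b)\,S$, where the antisymmetric function $b$ is defined $S$-a.e. by:
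$$
b(x,y)=\frac12\log\frac{w(x)\,\mathrm k(x,y)\,v(y)}{w(y)\,\mathrm k(y,x)\,v(x)}.\tag{5}
$$
The flow is $\kappa$-balanced if and only if $|b|\le\tau$. If $F$ is non-negative or $S$-integrable, with symmetric part $F^{\mathrm s}$ and antisymmetric part $F^{\mathrm a}$, then exchanging $x$ and $y$ gives:
$$
\int F\,\mathrm dQ=\int\big(F^{\mathrm s}+F^{\mathrm a}\tanh b\big)\,\mathrm dS.\tag{6}
$$

### 3.2. Optimality conditions

**Proposition 3.1** (First- and second-order conditions). *For every bounded measurable $\xi\ge0$, we have $m(\xi\eta_\star)=m(\eta_\star)\,\nu(\xi)$. For every bounded measurable $g:\Omega\to\mathbb C$, we have:*
$$
\operatorname{Re}\int\overline{g(x)}\,g(y)\,\mathrm dQ\ \ge\ \int|Pg|^2\,\mathrm d\nu\ \ge\ |\nu(g)|^2.\tag{7}
$$

*Proof.* Consider the probability measure $\sigma=\eta_\star\beta\mu/m(\eta_\star)$ and the sets $A_n=\{\eta_\star\le1-1/n\}$. First let $g$ be real and bounded, with $g=Pg$ outside $A_n$. For $|\varepsilon|$ small, the function
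$$
\eta_\varepsilon=\eta_\star\,\frac{1+\varepsilon g}{1+\varepsilon Pg}
$$
is positive and belongs to $\Delta$. By the definition of $P$:
$$
T_{\mathrm k}\big(\eta_\varepsilon\,v(1+\varepsilon Pg)\big)=\ell\,v(1+\varepsilon Pg).
$$
Hence $R_e(\eta_\varepsilon)=\ell$, and (3) gives:
$$
0\ge\frac{m(\eta_\varepsilon)}{m(\eta_\star)}-1=\varepsilon\int(g-Pg)\,\mathrm d\sigma-\varepsilon^2\int(g-Pg)\,Pg\,\mathrm d\sigma+O(\varepsilon^3).
$$
As $\varepsilon$ may have either sign, we obtain:
$$
\int(g-Pg)\,\mathrm d\sigma=0,\qquad\int(g-Pg)\,Pg\,\mathrm d\sigma\ge0.\tag{8}
$$

Now let $g$ be any bounded real function, and set $g_n=\sum_{j\ge0}(\mathbf 1_{A_n^c}P)^j(g\mathbf 1_{A_n})$. For $g=\mathbf 1$, the partial sums are at most $1$ by induction. So in general the series converges absolutely and $|g_n|\le\|g\|_\infty$. We have $g_n=g$ on $A_n$ and $g_n=Pg_n$ outside $A_n$. Thus (8) holds for $g_n$. Since $A_n\uparrow\Omega$, it holds for $g$ by dominated convergence.

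We next check that $\sigma=\nu$. Let $P^*$ be the adjoint of $P$ with respect to $\nu$, acting on $L^1(\nu)$. It is positive, fixes $\mathbf 1$ and preserves integrals. By (8), it also fixes $\varphi=\mathrm d\sigma/\mathrm d\nu$. Hence $f=(\varphi-1)_+$ satisfies $P^*f\ge f$. Both sides have the same integral, so $P^*f=f$. This forces $\mathrm k=0$ on $\{f>0\}\times\{f=0\}$. By irreducibility, either $\varphi>1$ a.e. or $\varphi\le1$ a.e. As $\nu(\varphi)=1$, we get $\varphi=\mathbf 1$.

This proves the first assertion. The first inequality in (7) follows from (8) applied to the real and imaginary parts of $g$. The second is Jensen's inequality. ∎

**Remark 3.2** (Local optima). The proof only compares $\eta_\star$ with strategies which are uniformly close to it, and optimality is not used again. For irreducible kernels, the bounds of Section 4 therefore hold for every interior *local* optimum.

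### 3.3. A lower bound for the loss of a competitor

A *competitor* is a bounded positive function $\xi$ with $\nu(\xi)=1$. We set $r(\xi)=R_e(\xi\eta_\star)/\ell$.

Every $\eta\in\Delta$ is the a.e. limit of the strategies $\min(\max(\eta,\eta_\star/n),n\eta_\star)$. Each of these is a multiple of $\xi\eta_\star$ for some competitor $\xi$. By (4), Proposition 3.1 and the continuity of $R_e$, we deduce that:
$$
\mathcal D(\eta_\star)=\sup\{1/r(\xi):\xi\text{ is a competitor}\}.\tag{9}
$$

**Lemma 3.3.** *Suppose that $Q$ and $Q^\top$ are equivalent. For each competitor $\xi$, there is a measurable function $\theta:\Omega\to\mathbb R$ such that, with $u=\theta(y)-\theta(x)$:*
$$
r(\xi)\ge\int\xi(x)\xi(y)\,\frac{\cosh(u+b)}{\cosh b}\,\mathrm dS.\tag{10}
$$

*Proof.* Set $\eta=\xi\eta_\star$, $V=v_\eta/v$ and $W=w_\eta/w$. By (2) and Tonelli's theorem:
$$
\int\xi(x)\xi(y)\frac{V(y)}{V(x)}\,\mathrm dQ=\int\xi(x)\xi(y)\frac{W(x)}{W(y)}\,\mathrm dQ=r(\xi)\,\nu(\xi)=r(\xi).
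$$
With $\theta=\frac12\log(V/W)$, the geometric mean of the two ratios is $e^u$. Hence $r(\xi)\ge\int\xi(x)\xi(y)e^u\,\mathrm dQ$. We conclude by (6), since $\cosh u+\sinh u\tanh b=\cosh(u+b)/\cosh b$. ∎

## 4. Upper bounds on the defect

### 4.1. Balanced flows

**Theorem 4.1** (Optimal ray for balanced flows). *Let $\mathrm k$ be an irreducible non-zero kernel, let the cost be affine, and let $\eta_\star$ be Pareto optimal with $0<\eta_\star<1$ a.e. If the flow of infection under $\eta_\star$ is $\kappa$-balanced, then $\mathcal D(\eta_\star)\le\Phi(\kappa)$.*

The integrand in (10) is not a positive definite function of $u$, so (7) does not apply to it directly. The next lemma replaces it by one which is.

**Lemma 4.2** (A positive definite minorant). *For $\tau>0$ and $j\in\mathbb Z$, set:*
$$
\omega_j=\frac{\pi j}{\tau},\qquad a_j=\frac{\tanh\tau}{\tau\,(1+\omega_j^2)}.
$$
*Then, for all $u\in\mathbb R$ and $|b|\le\tau$:*
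$$
\frac{\cosh(u+b)}{\cosh b}\ge\sum_{j\in\mathbb Z}a_j\cos(\omega_ju).
$$

*Proof.* The left-hand side is at least:
$$
\cosh u-\tanh\tau\,\sinh|u|=\frac{\cosh(|u|-\tau)}{\cosh\tau}.\tag{11}
$$
Let $H$ be the $2\tau$-periodic function which agrees with (11) on $[0,2\tau]$. It is continuous and even, so it agrees with (11) on $[-2\tau,2\tau]$. Outside this interval, (11) is at least $1$, while $H\le1$. Thus $H$ lies below (11) on all of $\mathbb R$. Its Fourier coefficients are:
$$
\frac{(-1)^j}{2\tau\cosh\tau}\int_{-\tau}^{\tau}\cosh s\,\cos(\omega_js)\,\mathrm ds=a_j .
$$
They are summable, so $H$ is the sum of its Fourier series. ∎

*Proof of Theorem 4.1.* We may assume $\tau>0$, as the case $\tau=0$ follows by taking a limit. Let $\xi$ be a competitor, let $\theta$ be given by Lemma 3.3, and set $g_j=\xi e^{\mathrm i\omega_j\theta}$. By (10), Lemma 4.2 and (7):
$$
r(\xi)\ \ge\ \sum_ja_j\operatorname{Re}\int\overline{g_j(x)}\,g_j(y)\,\mathrm dQ\ \ge\ \sum_ja_j\,|\nu(g_j)|^2\ \ge\ a_0=\frac1{\Phi(\kappa)}.\tag{12}
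$$
The result follows from (9). ∎

**Remark 4.3** (A refinement for $N$ groups). If $\Omega$ has $N$ points and $\kappa>1$, the bound improves to:
$$
\Phi_N(\kappa):=\frac{N\tanh(\tau/N)}{\tanh\tau}.
$$
Indeed, the values of $\theta$ cut the circle $\mathbb R/2\tau\mathbb Z$ into at most $N$ arcs. On an arc with length $2l$ and midpoint $z$, set $\phi(s)=\cosh(s-z)/\cosh l$. Then $\phi\circ\theta=\mathbf 1$, so the Fourier coefficients of $\phi$ satisfy $\sum_j\hat\phi_j\,\nu(g_j)=1$. By Parseval's identity and the concavity of $\tanh$ on $\mathbb R_+$:
$$
\sum_j\frac{|\hat\phi_j|^2}{a_j}=\frac1{2\tanh\tau}\int_0^{2\tau}(\phi^2+\phi'^2)=\sum_{\text{arcs}}\frac{\tanh l}{\tanh\tau}\le\Phi_N(\kappa).
$$
The Cauchy–Schwarz inequality and (12) now give $1\le\Phi_N(\kappa)\,r(\xi)$.

### 4.2. Finitely many subpopulations

**Theorem 4.4** (Optimal ray for $N$ groups). *Consider an irreducible model with $N\ge2$ groups and an affine cost. If $\eta_\star$ is Pareto optimal and $0<\eta_\star<1$, then $\mathcal D(\eta_\star)\le N-1$.*

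*Proof.* Let $\xi$ be a competitor and $\zeta=\xi/r(\xi)$. The matrix $P\cdot\mathrm{Diag}(\zeta)$ is similar to $\ell^{-1}K\cdot\mathrm{Diag}(\zeta\eta_\star)$, so its spectral radius is $1$. By (9), we have to show that $\sum_i\nu_i\zeta_i\le N-1$.

Applying (7) to $\mathbf 1_{\{i\}}$ gives $P_{ii}\ge\nu_i$. Hence $\nu_i\zeta_i\le P_{ii}\zeta_i\le1$ for every $i$. Label the groups so that $\zeta_1\le\zeta_2\le\dots\le\zeta_N$. It is then enough to prove:
$$
\nu_1\zeta_1+\nu_2\zeta_2\le\nu_1+\nu_2,\tag{13}
$$
since the right-hand side is at most $1$.

This is clear if $\zeta_2\le1$, so assume $\zeta_2>1$. Then $(\zeta_1,\zeta_2,1,\dots,1)\le\zeta$. As $P_{22}>0$, we can choose $\zeta_2'\ge\zeta_2$ such that $P\cdot\mathrm{Diag}(\zeta')$ has spectral radius $1$, where $\zeta'=(\zeta_1,\zeta_2',1,\dots,1)$. Let $V>0$ be its Perron vector, so that $g=\zeta'V$ satisfies $Pg=V$.

Set $e_i=\nu_i(\zeta_i'-1)$. The identity $\nu(g)=\nu(Pg)$ and the first inequality in (7) read:
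$$
e_1V_1+e_2V_2=0,\qquad e_1V_1^2+e_2V_2^2\ge0.
$$
Since $e_2>0$, they imply $V_2\ge V_1$. Therefore $e_1+e_2=e_2(1-V_2/V_1)\le0$, which gives (13). ∎

### 4.3. Nearly reciprocal kernels

For $\kappa\ge1$, a kernel is *$\kappa$-reciprocal* if there is a measurable function $d:\Omega\to(0,\infty)$ such that $d(x)\,\mathrm k(x,y)\le\kappa\,d(y)\,\mathrm k(y,x)$ a.e.

**Theorem 4.5** (Optimal ray for nearly reciprocal kernels). *Let $\mathrm k$ be an irreducible, non-zero, $\kappa$-reciprocal kernel, and let the cost be affine. If $\eta_\star$ is Pareto optimal with $0<\eta_\star<1$ a.e., then:*
$$
\mathcal D(\eta_\star)\le\min\big(\exp(4\log^2\kappa),\ 40+20\log\kappa\big).
$$
*In particular, if $\kappa=1$, then every multiple of $\eta_\star$ in $\Delta$ is Pareto optimal.*

Theorem 4.1 does not apply directly, because the eigenfunctions in (5) may make $b$ large. We show that their contribution is small on average, and then use (7) to handle competitors concentrated where it is not.

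*Proof.* As before, we may assume $\tau>0$. Set:
$$
\chi=\tfrac12\log(d\,v/w),\qquad t=\chi(y)-\chi(x),\qquad s=|t|.
$$
The measures $Q$ and $Q^\top$ are equivalent, and (5) gives $|b-t|\le\tau$. Hence:
$$
|b|\le s+\tau,\qquad\text{and}\qquad\operatorname{sgn}(t)\tanh b\ge\tanh(s-\tau)\quad\text{when }t\ne0.\tag{14}
$$

*Step 1: the increments of $\chi$ are small on average.* Let $t_n$ be defined like $t$, with $\chi$ truncated to $[-n,n]$. Then $t_nt\ge0$ and $|t_n|\uparrow s$. The marginals of $Q$ agree, so (6) and (14) give:
$$
0=\int t_n\,\mathrm dQ=\int t_n\tanh b\,\mathrm dS\ge\int|t_n|\tanh(s-\tau)\,\mathrm dS.
$$
The last integrand is at least $-\tau$, so Fatou's lemma applies and yields the first inequality in (15) below.

Next, $s\,(1-\tanh(s-\tau))\le2\tau+1$. This is clear for $s\le\tau$, and for $s=\tau+z$ with $z\geq0$ it follows from $1-\tanh z\le\min(1,2e^{-2z})$. Thus $s$ is integrable, and dominated convergence applies to $t_n$. Altogether:
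$$
\int s\tanh(s-\tau)\,\mathrm dS\le0,\qquad\int s\,\mathrm dS\le2\tau+1,\qquad\int t\,\mathrm dQ=0.\tag{15}
$$

*Step 2: a localized form of (7).* For bounded $f,g$, with scalar products and norms in $L^2(\nu)$, inequality (7) gives:
$$
\operatorname{Re}\langle f,Pg\rangle\ge\|Pg\|^2-\|f-g\|\,\|Pg\|\ge-\tfrac14\|f-g\|^2.\tag{16}
$$
Fix a competitor $\xi$ and $\gamma>0$. For real $z$ and $\omega\ne0$, apply (16) to:
$$
f=\big(\xi-z(1+\mathrm i\gamma/\omega)\big)e^{\mathrm i\omega\chi},\qquad g=\big(\xi-z(1-\mathrm i\gamma/\omega)\big)e^{\mathrm i\omega\chi}.
$$
We find that the following function has a non-negative integral with respect to $Q$:
$$
\begin{aligned}
\xi(x)\xi(y)\cos\omega t&-z\big(\xi(x)+\xi(y)\big)\Big(\cos\omega t+\gamma\frac{\sin\omega t}{\omega}\Big)\\
&+z^2\Big(\cos\omega t+2\gamma\frac{\sin\omega t}{\omega}+\gamma^2\frac{1-\cos\omega t}{\omega^2}\Big).
\end{aligned}
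$$

Let $\Lambda\ge0$ be an integrable function which is the Fourier transform of an even probability density. Define $G$ by $G''=\Lambda$ and $G(0)=G'(0)=0$. We integrate over $\omega$ against this density. The exchange of integrals is justified because $s$ is integrable, the last term is non-negative, and $G$ grows at most linearly. We obtain $I_0-2zI_1+z^2I_2\ge0$ for all real $z$, where:
$$
I_0=\int\xi(x)\xi(y)\Lambda(t)\,\mathrm dS,\qquad I_1=\int\frac{\xi(x)+\xi(y)}2\,(\Lambda+\gamma G')(t)\,\mathrm dQ,
$$
$$
I_2=\int(\Lambda+2\gamma G'+\gamma^2G)(t)\,\mathrm dQ.
$$
The function $G'$ is odd and is non-negative on $\mathbb R_+$. Using (6), (14) and $\nu(\xi)=1$ to bound $I_1$, we get:
$$
I_1^2\le I_0I_2,\qquad I_1\ge\inf_{s\ge0}\big[\Lambda(s)+\gamma G'(s)\tanh(s-\tau)\big].\tag{17}
$$

*Step 3: the logarithmic bound.* Take $L=12(1+\tau)$, $\gamma=2/L$ and $\Lambda(t)=(1-|t|/L)_+$, which is the Fourier transform of a Fejér density.

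Where $\Lambda(t)>0$, we have $|b|\le\tau+L$. Apply Lemma 4.2 with $\tau+L$ in place of $\tau$. Since $0\le\Lambda\le1$, inequality (10) gives:
$$
r(\xi)\ge\sum_ja_j\int\xi(x)\xi(y)\,\Lambda(t)\cos(\omega_ju)\,\mathrm dS.
$$
Each integral is an average over $\omega$ of $\int\xi(x)\xi(y)\cos(\omega t+\omega_ju)\,\mathrm dS$, so it is non-negative by (7). Keeping the term $j=0$ and using $x/\tanh x\le1+x$, we get $I_0\le13(1+\tau)\,r(\xi)$.

On $\mathbb R_+$ we have $\gamma G'=1-\Lambda^2$. If $s\le1+\tau$, then $\Lambda\ge11/12$, and the bracket in (17) is at least $\Lambda-(1-\Lambda^2)\ge3/4$. If $s\ge1+\tau$, then $\tanh(s-\tau)\ge3/4$, and the bracket is at least $\Lambda+\frac34(1-\Lambda^2)\ge3/4$. Thus $I_1\ge3/4$.

Finally, $G'(t)\le t_+$ and $G(t)\le Ls/2$. By (15), we have $\int t_+\,\mathrm dQ=\frac12\int s\,\mathrm dS$, and so $I_2\le1+4(2\tau+1)/L\le5/3$. Now (17) gives:
$$
\frac1{r(\xi)}\le13(1+\tau)\cdot\frac53\cdot\frac{16}9\le40(1+\tau)=40+20\log\kappa.
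$$

*Step 4: the bound near $\kappa=1$.* We must show that $1/r(\xi)\le e^{16\tau^2}$. If $\tau^2\ge1/2$, this follows from Step 3, as $e^{16\tau^2}\ge e^7(1+2\tau^2)\ge40(1+\tau)$.

Assume $\tau^2\le1/2$. Take $\gamma=2$ and $G=\log\cosh$. Then $\Lambda=\cosh^{-2}$ is the Fourier transform of the density $\omega/(2\sinh(\pi\omega/2))$. Write $h=\tanh s$, and note that $\tanh(s-\tau)\ge h-\tau$.

By (14) and the convexity of $\cosh$:
$$
\cosh b\le\tfrac12(\cosh2s+\cosh2\tau)=\cosh^2s+\sinh^2\tau\le\cosh^2s\,\cosh^2\tau.
$$
So (10) gives $I_0\le r(\xi)\cosh^2\tau$. The bracket in (17) is at least $1-h^2+2h(h-\tau)\ge1-\tau^2$, so $I_1\ge1-\tau^2$.

Set $X=\int sh\,\mathrm dS$. By (15), we have $X\le\tau\int s\,\mathrm dS$. Moreover $s/h-sh=2s/\sinh2s\le1$, so the Cauchy–Schwarz inequality gives $(\int s\,\mathrm dS)^2\le X(1+X)$. Hence $X\le\tau^2/(1-\tau^2)$. Both $|\tanh t-t|$ and $\log\cosh t$ are at most $sh$, and $\int t\,\mathrm dQ=0$. Therefore $I_2\le1+8X\le(1+7\tau^2)/(1-\tau^2)$. By (17):
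$$
\frac1{r(\xi)}\le\frac{(1+7\tau^2)\cosh^2\tau}{(1-\tau^2)^3}\le e^{14\tau^2}.
$$
The theorem follows from (9). ∎

**Remark 4.6** (Reducible kernels). Theorems 4.4 and 4.5 extend to reducible kernels with $R_0>0$. Indeed, by [5, Proposition 5.7], the existence of an interior Pareto optimal strategy $\eta_\star$ forces the non-zero irreducible components to cover $\Omega$. Its restriction to each component is Pareto optimal there, with the same loss $\ell$. Summing the inequalities given by (4) over the components shows that the defect is at most the supremum of their defects.

## 5. Rays which are not optimal

In this section the cost is uniform. We say that a kernel has *constant degree one* if $T_{\mathrm k}\mathbf 1=T_{\mathrm k}^*\mathbf 1=\mathbf 1$. In that case, the uniform strategy $\lambda\mathbf 1$ has cost $1-\lambda$ and loss $\lambda$, and for $\lambda\in(0,1)$ its flow of infection is $\mathrm k\,\mu\otimes\mu$.

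### 5.1. The upper bounds are sharp

**Proposition 5.1** (Extremal models). *Let $n\ge1$, $\kappa>1$, $c_0\in(0,1)$ and $D<\Phi_n(\kappa)$. There is a model with $n+1$ groups and a positive kernel of constant degree one such that:*

1. *$\mathrm k(x,y)\le\kappa\,\mathrm k(y,x)$ for all $x,y$;*
2. *every uniform strategy with cost in $(0,c_0]$ is Pareto optimal;*
3. *the defect of these strategies is larger than $D$.*

The construction attaches a small transitive tournament to a large homogeneous population. The tournament carries little transmission for its size, but it is too small to be exploited until almost everybody is vaccinated.

*Proof.* Set $\delta=\tanh\tau$, so that $(1+\delta)/(1-\delta)=\kappa$. We shall choose $\varepsilon\in(0,1]$ small, and then $\alpha\in(0,1/2]$ small. Let $\Omega=\{0,\dots,n\}$, with $\mu_0=1-\alpha$ and $\mu_i=\alpha/n$ for $i\ge1$. For $1\le i,j\le n$, set:
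$$
E_{ij}=\delta\operatorname{sgn}(j-i)+\varepsilon\mathbf 1_{\{i=j\}}.
$$
For a real function $g$ on $\Omega$, write $\tilde g=(g_i-g_0)_{1\le i\le n}$. Define operators $\mathcal E$ and $T_{\mathrm k}$ on $L^2(\mu)$ by:
$$
\langle f,\mathcal Eg\rangle=\Big(\frac\alpha n\Big)^2\sum_{i,j=1}^nE_{ij}\,\tilde f_i\,\tilde g_j,\qquad T_{\mathrm k}g=\mu(g)\mathbf 1+\mathcal Eg.
$$
Then $T_{\mathrm k}\mathbf 1=T_{\mathrm k}^*\mathbf 1=\mathbf 1$. We have $\mathrm k(i,j)=1+E_{ij}$ for $i,j\ge1$, and $|\mathrm k-1|\le2\alpha$ on the row and the column of index $0$. So, for $\alpha$ small, $\mathrm k$ is positive and Point 1 holds.

We turn to Point 2. With $|\cdot|$ the Euclidean norm, we have:
$$
\langle g,\mathcal Eg\rangle=\varepsilon\Big(\frac\alpha n\Big)^2|\tilde g|^2,\qquad|\langle f,\mathcal Eg\rangle|\le n\Big(\frac\alpha n\Big)^2|\tilde f|\,|\tilde g|,\qquad\frac\alpha n|\tilde f|^2\le2\|f\|^2.
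$$
It follows that, for $\alpha$ small:
$$
\|\mathcal Eg\|^2\le\frac{2\alpha n}{\varepsilon}\langle g,\mathcal Eg\rangle\le(1-c_0)\langle g,\mathcal Eg\rangle.\tag{18}
$$

Let $\lambda\in[1-c_0,1)$, and let $\eta\in\Delta$ satisfy $R_e(\eta)\le\lambda$. By (3), we must show that $m(\eta)\le\lambda$. Moving $\eta$ along the segment towards $\mathbf 1$ increases $m$, so we may assume $R_e(\eta)=\lambda$.

Choose $V\ge0$ with $T_{\mathrm k}(\eta V)=\lambda V$ and $\mu(V)=1$, and set $g=\eta V/\lambda$. Then $T_{\mathrm k}g=V$, so $\mu(g)=1$ and $\mathcal Eg=V-\mathbf 1$. Expanding the square gives:
$$
\int\eta\,(\mathcal Eg)^2\,\mathrm d\mu=\lambda\langle g,V\rangle-2\lambda+m(\eta)=\lambda\langle g,\mathcal Eg\rangle+m(\eta)-\lambda.
$$
By (18) and $\eta\le1$, the left-hand side is at most $\lambda\langle g,\mathcal Eg\rangle$. Hence $m(\eta)\le\lambda$.

For Point 3, take $\eta=\mathbf 1_{\{1,\dots,n\}}$, so that $m(\eta)=\alpha$. Let $z=e^{-2\tau/n}$. Summing geometric series and using $(1+\delta)z^n=1-\delta$, we get, for $1\le i\le n$:
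$$
\sum_{j=1}^n\big(1+\delta\operatorname{sgn}(j-i)\big)z^j=\delta\,\frac{1+z}{1-z}\,z^i=\frac{n}{\Phi_n(\kappa)}\,z^i.
$$
The vector $(z^j)$ is positive, so this eigenvalue is the Perron root. Therefore:
$$
\frac{R_e(\eta)}{m(\eta)}=\frac1{\Phi_n(\kappa)}+\frac\varepsilon n.
$$
By (4), the defect exceeds $D$ when $\varepsilon$ is small. ∎

**Corollary 5.2** (Sharpness). *For each $\kappa\ge1$, the constant $\Phi(\kappa)$ in Theorem 4.1 is best possible. For each $N\ge2$, so is the constant $N-1$ in Theorem 4.4. Under the hypotheses of Theorem 4.5, the supremum of $\mathcal D(\eta_\star)-1$ is of order $\log^2\kappa$ as $\kappa\to1$, and of order $\log\kappa$ as $\kappa\to\infty$.*

*Proof.* The case $\kappa=1$ is trivial. For $\kappa>1$, the kernels of Proposition 5.1 are $\kappa$-reciprocal, and the flows of their uniform strategies are $\kappa$-balanced. We have $\Phi_n(\kappa)\to\Phi(\kappa)$ as $n\to\infty$, and $\Phi_{N-1}(\kappa)\to N-1$ as $\kappa\to\infty$. Finally, $\Phi(\kappa)-1$ is equivalent to $\frac1{12}\log^2\kappa$ as $\kappa\to1$, and to $\frac12\log\kappa$ as $\kappa\to\infty$. ∎

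When both $N$ and $\kappa$ are fixed, Remark 4.3 and Proposition 5.1 place the worst defect for a $\kappa$-balanced flow between $\Phi_{N-1}(\kappa)$ and $\Phi_N(\kappa)$. We do not determine it exactly.

### 5.2. A *cordon sanitaire* which beats the ray

As in [5], a *cordon sanitaire* is a non-zero strategy $\eta$ such that the restriction of the kernel to $\{\eta>0\}$ is not irreducible.

**Proposition 5.3** (Infinite defect). *Let $0<c_0<c_1<1$. There is a bounded irreducible kernel of constant degree one, on a probability space, such that:*

1. *every uniform strategy with cost at most $c_0$ is Pareto optimal;*
2. *a cordon sanitaire with cost $c_1$ has zero loss, and $c_\star=c_1$.*

*Proof.* Choose $M\ge2$ so large that $M\le(1-c_0/c_1)e^{M-2}$, and define $L$ by $M/(L+M)=c_1$. Let $\Omega=[0,L]\cup\{o\}$, endowed with the Lebesgue measure on $[0,L]$ and a mass $M$ at the extra point $o$. For $x,y\in[0,L]$, set:
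$$
\mathrm k(x,y)=e^{y-x}\mathbf 1_{\{y<x\}},\qquad\mathrm k(x,o)=\frac{e^{-x}}M,\qquad\mathrm k(o,y)=\frac{e^{y-L}}M,\qquad\mathrm k(o,o)=\frac{M-1+e^{-L}}{M^2}.
$$
Dividing the measure by $L+M$ and multiplying the kernel by $L+M$ gives a probability space without changing $T_{\mathrm k}$. The uniform cost corresponds to:
$$
m(\eta)=\frac1{L+M}\Big(\int_0^L\eta(x)\,\mathrm dx+M\eta(o)\Big).
$$
Direct integration shows that the kernel has constant degree one. It is irreducible because $o$ infects, and is infected by, every trait.

The strategy $\mathbf 1_{[0,L]}$ costs $c_1$. On its support the kernel is a bounded Volterra kernel, so this strategy is a cordon sanitaire with zero loss. Conversely, $\mathrm k(o,o)>0$, so $R_e(\eta)=0$ requires $\eta(o)=0$. This proves Point 2.

By (3), Point 1 follows if we show that $R_e(\eta)\ge m(\eta)$ whenever $C(\eta)\le c_0$. For such a strategy, we have $\eta(o)\ge1-c_0/c_1>0$, and so $r=R_e(\eta)\in(0,1]$. The Krein–Rutman theorem provides a non-zero $V\ge0$ with $T_{\mathrm k}(\eta V)=rV$. We have $V(o)>0$, since otherwise the equation at $o$ would give $\eta V=0$, and then $V=0$.

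On $[0,L]$, the eigenvalue equation is the linear integral equation:
$$
re^xV(x)=\eta(o)V(o)+\int_0^x\eta(y)\,e^yV(y)\,\mathrm dy.
$$
Its solution is $re^xV(x)=\eta(o)V(o)\exp\big(r^{-1}\int_0^x\eta\big)$. Set $z=r^{-1}\int_0^L\eta-L$. The equation at $o$ then becomes:
$$
r=\eta(o)\,\frac{M-1+e^z}{M}.
$$
In particular, $e^z\le M/\eta(o)\le e^{M-2}$. We also obtain:
$$
(L+M)\Big(1-\frac{m(\eta)}r\Big)=\frac{M(e^z-1)}{M-1+e^z}-z=\frac{\psi(z)}{M-1+e^z},
$$
where $\psi(z)=(e^z-1)(M-z)-Mz$. We have $\psi(0)=\psi'(0)=0$, and $\psi''(z)=e^z(M-2-z)\ge0$ for $z\le M-2$. Hence $\psi(z)\ge0$, that is, $r\ge m(\eta)$. ∎

### 5.3. Strategies with a fully vaccinated subpopulation

In the convex case, [5, Proposition 4.1] allows $\eta_\star$ to vanish on part of the population. Our last example shows that Theorems 4.4 and 4.5 cannot be extended to such strategies.

**Example 5.4** (Two groups with symmetric contacts). Let $\mu=(3/4,1/4)$ and $\mathrm k=\begin{pmatrix}1&2\\2&0\end{pmatrix}$. With $x_i=\mu_i\eta_i$, the loss $R_e(\eta)$ is the larger root of $X^2-x_1X-4x_1x_2$. At $X=m(\eta)=x_1+x_2$, this polynomial equals $x_2(x_2-3x_1)$. If $m(\eta)\ge1/2$, then $x_2\le1/4\le x_1$, so this value is non-positive and $R_e(\eta)\ge m(\eta)$.

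By (3), the strategy $\eta_\star=(2/3,0)$, for which $m=R_e=1/2$, is therefore Pareto optimal. Its multiple $\eta_\star/2$ has loss $1/4$, whereas the strategy $(0,1)$ has the same cost and zero loss. Hence $\mathcal D(\eta_\star)=+\infty$.
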